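\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rH}{\widetilde{\mathrm{H}}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A Sharp Threshold for Traps of Descent Methods in Linear Families of Constrained Multiobjective Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
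\maketitle

\begin{abstract}
We determine when descent methods for constrained multiobjective optimization problems can be trapped away from the global Pareto set. Consider a compact semialgebraic set and let $m$ objectives, $m_G$ inequalities and $m_H$ equalities on it range over a finite-dimensional space of polynomials containing the affine functions. We show that all these problems are free of traps iff $m+m_G+m_H$ is at most a threshold $\tau$. In that case, locally Pareto optimal points are globally Pareto optimal for almost all objectives. If the underlying set satisfies the linear independence constraint qualification, then $\tau$ is the lowest degree in which a sublevel set of a single function of the space has reduced cohomology. We compute $\tau$ for spherical obstacles, Stiefel manifolds, isospectral manifolds and low-rank semidefinite programs. For arbitrary $C^2$ objectives on a closed connected manifold of dimension $d\geq1$, we show that traps are generic iff $m>d$ and the manifold does not embed into $\R^{m-1}$.
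\end{abstract}

\section{Introduction}
Whoever has to balance several criteria is interested in the compromises that cannot be improved by any feasible decision. These form the global Pareto set of a \emph{multiobjective optimization problem} (MOP). A descent method only compares a decision with its neighbors. It is therefore important to know for which problems local comparisons are enough.

The steepest descent method for unconstrained MOPs is due to Fliege and Svaiter \cite{FS00}. It was carried over to Riemannian manifolds in \cite{BFO12}, and an SQP method for general constraints was given in \cite{FV16}. Gebken, Peitz and Dellnitz \cite{GPD17} treat equality and inequality constraints with two active set strategies, in which an active inequality becomes either an objective or an equality. Their method yields points that satisfy a necessary optimality condition, and they leave the step to the global Pareto set to future work. Their numerical example shows why this step is needed. Two squared distances are minimized in the plane outside a disc, and behind the disc there is an arc of locally optimal but dominated points. For each weighted sum of the same objectives, every local minimizer is global. So the difficulty is created by the second objective.

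For scalar-valued problems, many nonconvex classes without spurious local minima are known. Examples are eigenvalue problems, kinematic quantum control \cite{RHR04} and, for almost all costs, low-rank semidefinite programs \cite{BM05,BVB20,WW20}. The related notion of a spurious valley is studied in \cite{VBB19}. Moreover, every compact connected manifold with boundary carries a Morse function with only one local minimum \cite{KR90}. For MOPs, the second-order theory of local optima goes back to Smale \cite{Sma73}. Recent work describes the Pareto sets of constrained convex-quadratic and multipeak problems \cite{ABOT26} and maps locally optimal branches numerically \cite{DD26}. We are not aware of a general result that says how many objectives and constraints a class of nonconvex problems tolerates.

The goal of this article is to give such a result. We call a set of dominated points a \emph{trap} if, roughly speaking, it has interior and cannot be left by short descent steps (Definition~\ref{def:trap}). We fix a compact semialgebraic set $X$ and a finite-dimensional space $\cF$ of polynomials containing the affine functions, and we take $m$ objectives, $m_G$ inequalities and $m_H$ equalities from $\cF$.
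\begin{itemize}
\item There is a number $\tau$ such that all these problems are free of traps iff $m+m_G+m_H\leq\tau$. Up to the threshold, every globally optimal point that dominates a feasible point can be reached from it along a feasible monotone path, and for almost all objectives local optima are global. Above it, an open set of problems has traps, provided $m_H\leq\tau$ (Theorem~\ref{thm:threshold}).
\item If $X$ satisfies the constraint qualification of \cite{GPD17}, then $\tau$ can be read off from \emph{scalar} problems. It is the lowest degree in which a sublevel set has reduced cohomology, and also the lowest Morse index of a nondegenerate KKT point that is not optimal (Theorem~\ref{thm:index}). In particular, if $X$ is not $(m-1)$-connected, then some $m$ squared distances have a trap.
\end{itemize}
We then drop the space $\cF$ and allow all $C^2$ objectives on a closed connected manifold of dimension $d\geq 1$. Here traps occur for an open and dense set of problems iff $m>d$ and the manifold does not embed into $\R^{m-1}$ (Theorem~\ref{thm:window}).

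Several ideas in the proofs come from other areas. For affine functions, $\tau\geq1$ is Banchoff's two-piece property \cite{Ban71}, and the homology of half-space sections is the subject of the theory of tight sets \cite{CR85}. Atiyah \cite{Ati82} derives connected fibers and a convex image from the absence of certain Morse indices. Cohomology is computed over the space of multipliers in Agrachev's theory of quadratic maps \cite{Agr90}, and connected level sets are a classical tool for minimax theorems \cite{Joo80}. Topological proofs of hidden convexity can be found in \cite{Bar01,RSW23,CDRS25}. The convexity statements below are of this known type. Our contribution is the exact criterion for traps.

The remainder of the article is structured as follows. Section~\ref{sec:MO} introduces traps. In Section~\ref{sec:main} we establish the threshold, characterize it and then turn to general objectives. In Section~\ref{sec:examples} we compute it for four classes of problems. Section~\ref{sec:conclusion} contains a conclusion and open questions.

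\section{Multiobjective optimization}
\label{sec:MO}
Let $X\subseteq\R^n$ be nonempty and compact, and let $F$, $G$ and $H$ be continuous maps on $X$ with $m\geq1$, $m_G\geq0$ and $m_H\geq0$ components. We consider
\begin{equation}\label{MOP}\tag{MOP}
\min_{x\in\cN}F(x),\qquad \cN:=\{x\in X: G(x)\leq0,\ H(x)=0\}.
\end{equation}
The set $X$ collects the constraints that a class of problems has in common, while $G$ and $H$ vary with the problem. The relations $\leq$ and $<$ between vectors are meant componentwise, and $\one:=(1,\dots,1)^T$. For $y\in\R^m$ we write
\begin{equation*}
S(y):=\{x\in\cN:F(x)\leq y\}.
\end{equation*}
The empty set counts as connected.

\begin{definition}
A point $x\in\cN$ is \emph{globally Pareto optimal} if $F$ is constant on $S(F(x))$. It is \emph{locally Pareto optimal} if $F$ is constant on a neighborhood of $x$ in $S(F(x))$. The set $\cP$ of globally Pareto optimal points is the \emph{Pareto set}.
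\end{definition}

\begin{definition}\label{def:trap}
A compact set $T\subseteq\cN$ is a \emph{trap} if there are $y\in\R^m$ and $z\in\cN$ such that
\begin{enumerate}
\item $T$ is a relatively open subset of $S(y)$ and contains a point $x$ with $F(x)<y$,
\item $F(z)<F(x)$ for all $x\in T$.
\end{enumerate}
\end{definition}

Since $z\in S(y)\setminus T$, a trap can only exist if some $S(y)$ is disconnected. The following lemma justifies the name.

\begin{lemma}\label{lem:trap}
Let $T$ be a trap.
\begin{enumerate}
\item $T$ has nonempty interior in $\cN$. It contains a locally Pareto optimal point but no globally Pareto optimal point.
\item There is some $\delta>0$ such that every sequence in $\cN$ with $x_0\in T$, $F(x_{l+1})\leq F(x_l)$ and $\|x_{l+1}-x_l\|<\delta$ for all $l$ stays in $T$.
\item Every continuous $F'$ that is uniformly close enough to $F$ has a trap on $\cN$.
\end{enumerate}
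\end{lemma}
\begin{proof}
The points of $T$ with $F<y$ are interior points. A minimizer of $\one^TF$ on $T$ is locally Pareto optimal, and $z$ dominates all of $T$. For the second claim, let $\delta$ be the distance between the compact sets $T$ and $S(y)\setminus T$. For the third, let $\epsilon>0$ be small and $\max_i|F_i'-F_i|<\epsilon$ on $\cN$. Then $T\cap\{F'\leq y-\epsilon\one\}$ is a trap of $F'$.
\end{proof}

The steps of the three algorithms in \cite{GPD17} are bounded by a constant times their initial Armijo step length $\beta_0$. For small $\beta_0$, none of them can leave a trap.

We call $\bar x\in\cN$ a \emph{strict spurious optimum} if it is an isolated point of $S(F(\bar x))$ and $F(z)<F(\bar x)$ for some $z\in\cN$. All our traps will be obtained from such points.

\begin{lemma}\label{lem:stable}
Let $\bar x$ and $z$ be as above. Let $(F^l,G^l,H^l)$ converge uniformly to $(F,G,H)$, and assume that the distances from $\bar x$ and $z$ to the feasible sets $\cN^l$ tend to zero. Then the $l$-th problem has a trap for all large $l$. In particular, \eqref{MOP} has a trap.
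\end{lemma}
\begin{proof}
Choose a closed ball $B$ around $\bar x$ with $B\cap S(F(\bar x))=\{\bar x\}$ and $F>F(z)$ on $B\cap X$. By compactness, $S(y)$ misses $\partial B$ for some $y>F(\bar x)$. Limits of points of $\cN^l$ lie in $\cN$, so the corresponding sets $S^l(y)$ also miss $\partial B$ for large $l$. Thus $B\cap S^l(y)$ is compact and relatively open in $S^l(y)$. Points of $\cN^l$ near $\bar x$ and $z$ provide the two strict inequalities in Definition~\ref{def:trap}.
\end{proof}

\section{Traps in the constrained case}
\label{sec:main}
We first show that the occurrence of traps in a class of problems depends only on the total number of objectives and constraints. We then relate the critical value of this number to scalar problems. Finally, we ask when traps cannot be avoided by any robust choice of objectives.

\subsection{The threshold}
A class of problems will be described by a pair $(X,\cF)$ with the following property.
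\begin{itemize}
\item[] \textbf{(A1):} $X\subseteq\R^n$ is compact and semialgebraic, and $\cF$ is a finite-dimensional vector space of polynomials on $\R^n$ that contains all affine functions.
\end{itemize}
The problems of \emph{type} $(m,m_G,m_H)$ are those with $(F,G,H)\in\cF^{m+m_G+m_H}$. No constraint qualification is assumed. For the basic facts on semialgebraic sets we refer to \cite{BCR98}.

\begin{definition}
The \emph{threshold} $\tau=\tau(X,\cF)\in\{0,1,\dots,\infty\}$ is the supremum of all $k\geq1$ such that
\begin{equation*}
\{x\in X:f_1(x)\leq0,\dots,f_k(x)\leq0\}
\end{equation*}
is connected for all $f_1,\dots,f_k\in\cF$. If there is no such $k$, then $\tau:=0$.
\end{definition}

Writing an equality as two inequalities would count it twice. A penalty argument avoids this.

\begin{lemma}\label{lem:penalty}
Let $a\geq1$, $b\geq 0$ and $a+b\leq\tau$. Then every subset of $X$ defined by $a$ inequalities $f_i\leq0$ and $b$ equalities $h_j=0$ with $f_i,h_j\in\cF$ is connected.
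\end{lemma}
\begin{proof}
Put $h_0:=-h_1-\dots-h_b$. Then $\max_{0\leq j\leq b}h_j\geq0$, with equality iff all $h_j$ vanish. For $c>0$, the $a+b$ inequalities
\begin{equation}\label{eq:penalty}
f_1+ch_j\leq0\quad(0\leq j\leq b),\qquad f_i\leq0\quad(2\leq i\leq a)
\end{equation}
define a compact connected set. These sets decrease as $c\to\infty$, so their intersection is connected. It is the set in question.
\end{proof}

A connected set $S(y)$ can still contain a plateau of locally optimal, dominated points. The next lemma shows that plateaus are exceptional, however singular the feasible set is.

\begin{lemma}\label{lem:generic}
Let $Z\subseteq\R^n$ be semialgebraic and let $\cF$ be as in (A1). For all $F\in\cF^m$ outside a nowhere dense semialgebraic set, at most $m^n$ locally Pareto optimal points of $F$ on $Z$ have the same value. For such $F$, every locally Pareto optimal point $x$ is isolated in $Z\cap\{F\leq F(x)\}$.
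\end{lemma}
\begin{proof}
The set of $F$ that violate the first claim is semialgebraic. Assume that it has interior. By semialgebraic choice and generic smoothness, there are $C^1$ maps $x^1,\dots,x^{m^n+1}$ from a nonempty open subset of $\cF^m$ to $Z$ such that the points $x^j(F)$ are distinct, locally Pareto optimal for $F$ and have a common value
\begin{equation}\label{eq:common}
y(F)=F(x^j(F)).
\end{equation}
Fix $F$ in this open set. For $1\leq i\leq n$, define an $m\times m$ matrix $B_i$ by letting $B_iw$ be the derivative of $y$ at $F$ in the direction $(x\mapsto x_iw)\in\cF^m$.

Now fix $j$. The derivative of $F'\mapsto F(x^j(F'))$ at $F'=F$ is not surjective, since otherwise points of $Z$ arbitrarily close to $x^j(F)$ would dominate it. Let $\lambda\neq0$ be orthogonal to the image of this derivative. Differentiating \eqref{eq:common} gives
\begin{equation*}
\lambda^TB_iw=x^j_i(F)\,\lambda^Tw\quad\forall w\in\R^m.
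\end{equation*}
So the $i$-th coordinate of $x^j(F)$ is an eigenvalue of $B_i$. As $B_i$ does not depend on $j$, there are at most $m^n$ such points, which is a contradiction.

If $x$ is locally Pareto optimal, then all nearby points of $Z\cap\{F\leq F(x)\}$ are locally Pareto optimal with the same value. This yields the second claim.
\end{proof}

For $m=1$, the lemma says that distinct local minimizers generically have distinct values. We also need the following standard consequence of connected sublevel sets.

\begin{lemma}\label{lem:path}
Let $f$ be a polynomial whose sublevel sets on a compact semialgebraic set $Y$ are connected. Then every point of $Y$ can be joined to every minimizer of $f$ on $Y$ by a path in $Y$ along which $f$ does not increase.
\end{lemma}
\begin{proof}
There is a triangulation of $Y$ in which $f$ is affine on each simplex \cite[Chapter~4]{Cos00}. We first move straight to a lowest vertex $v$ of a simplex containing the given point. Dropping barycentric coordinates and normalizing retracts $\{f\leq f(v)\}$ onto the subcomplex spanned by the vertices with $f\leq f(v)$. This subcomplex is therefore connected. If $v$ is not a minimizer, then an edge path in it from $v$ to a minimizing vertex stays at the level $f(v)$ until it first descends to a lower vertex. After finitely many repetitions we reach the set of minimizers. This set is connected and semialgebraic, hence path-connected.
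\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm:threshold}
Assume (A1) and let $k:=m+m_G+m_H$.
\begin{enumerate}
\item Let $k\leq\tau$. Then no problem of type $(m,m_G,m_H)$ has a trap, and $F(\cN)$ is always convex. If $x\in\cN$, $z\in\cP$ and $F(z)\leq F(x)$, then there is a path in $\cN$ from $x$ to $z$ along which no objective increases.
\item Let $k\leq\tau$. For all $G$ and $H$ and almost all $F$, every locally Pareto optimal point is globally Pareto optimal and $\cP$ is connected.
\item Let $k>\tau$. Then some problem of type $(m,m_G,m_H)$ has a trap. If $m_H\leq\tau$, then all problems in a nonempty open subset of $\cF^k$ have a trap.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Part 1:} By Lemma~\ref{lem:penalty} all sets $S(y)$ are connected, so there is no trap. Let $x,z\in\cN$ with $w:=F(x)-F(z)\neq0$. The set
\begin{equation*}
Y:=\{x'\in\cN:F(x')\in F(z)+\R w\}
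\end{equation*}
is cut out of $\cN$ by $m-1$ equalities from $\cF$. Hence each sublevel set of $f:=w^TF$ on $Y$ is defined by $k$ conditions, at least one of which is an inequality, and is connected. In particular $Y$ is connected, so $F(Y)$ contains the segment between $F(x)$ and $F(z)$. If $z\in\cP$ and $w\geq0$, then $z$ minimizes $f$ on $Y$ and Lemma~\ref{lem:path} provides the path. If $z\in\cP$ and $F(x)=F(z)$, then we take any path in the connected semialgebraic set $S(F(z))$.

\textbf{Part 2:} Let $F$ be as in Lemma~\ref{lem:generic} for $Z=\cN$. A locally Pareto optimal point $x$ is isolated in the connected set $S(F(x))$, so $S(F(x))=\{x\}$. Thus $x\in\cP$, and $F$ is injective on $\cP$. Since $F|_\cN$ is a closed map and $\cP=\cN\cap F^{-1}(F(\cP))$, the set $\cP$ is homeomorphic to $F(\cP)$. The nondominated points of a compact convex set form a connected set \cite{Nac78}.

\textbf{Part 3:} Put $b:=\min(m_H,\tau)$ and $a:=\tau+1-b$, so that $1\leq a\leq m+m_G$. We proceed in four steps.

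\emph{Step 1.} Some $\tau+1$ inequalities define a disconnected subset of $X$. We cover it by disjoint open sets $U$ and $V$ that both meet it, and we relax the inequalities by a small constant. This yields a nonempty open set $\Omega\subseteq\cF^{\tau+1}$, which we take to be a product, such that for all $f\in\Omega$ the set $X\cap\{f\leq0\}$ lies in $U\cup V$ and meets both $U$ and $V$.

\emph{Step 2.} This property survives if the last $b$ inequalities are replaced by equalities. To see this, we replace them one at a time. Let $A$ be the current set and let $f_j\leq0$ be the next inequality. Dropping it gives a set $A'$ defined by $\tau$ conditions, among them $f_1\leq0$, so $A'$ is connected. If $f_j$ had no zero in $A\cap U$, then the compact set $A\cap U=A'\cap U\cap\{f_j<0\}$ would be a nonempty proper open and closed subset of $A'$. The same argument applies to $V$.

\emph{Step 3.} We write the elements of $\Omega$ as $(f_1,\dots,f_a,h)$ with $h\in\cF^b$. The map $h\mapsto X\cap\{h=0\}$ is upper semicontinuous with nonempty compact values. By Fort's theorem \cite{For51}, it is Hausdorff continuous at a dense set of points. Fix such a point $h$ and put $Y:=X\cap\{h=0\}$.

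Next let $\gamma:=\max(f_2,\dots,f_a)$, with $\gamma:=-1$ if $a=1$. A function on $Y$ has at most countably many local minimum values. After adding a small common constant to $f_2,\dots,f_a$, zero is not such a value of $\gamma$. Then $Y\cap\{\gamma<0\}$ is dense in $Z:=Y\cap\{\gamma\leq0\}$.

Finally, choose $f_1$ as in Lemma~\ref{lem:generic} for this $Z$ and one objective. By Step~2, $f_1$ has a local minimizer on $Z$ in each of $U$ and $V$, and their values differ. Let $\bar x$ be the one with the larger value. It is isolated in $Z\cap\{f_1\leq f_1(\bar x)\}$, and by density there is some $z\in Y$ with $\gamma(z)<0$ and $f_1(z)<f_1(\bar x)$. Moreover,
\begin{equation*}
f_2(\bar x)=\dots=f_a(\bar x)=0.
\end{equation*}
Indeed, dropping an inactive inequality would leave $\bar x$ isolated in a set that contains $z$ and is connected by Lemma~\ref{lem:penalty}.

\emph{Step 4.} Let $m':=\min(m,a)$. As objectives we take $f_1,\dots,f_{m'}$ and $m-m'$ further copies of $f_1$. As inequalities we take $f_{m'+1},\dots,f_a$, filled up with the constant $-1$. As equalities we take $h$, filled up with zero. By Step~3, $\bar x$ is a strict spurious optimum, so there is a trap.

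If $m_H\leq\tau$, then $H=h$. Consider any sequence of problems converging to this one. By the choice of $h$, every point of $Y\cap\{\gamma<0\}$ is a limit of feasible points of these problems. Hence so are $z$ and, by density, $\bar x$. By Lemma~\ref{lem:stable}, all problems in a neighborhood have a trap.
\end{proof}

\begin{remark}
Part~2 has an algorithmic counterpart to Lemma~\ref{lem:trap}. For any $\delta>0$, let $x_{l+1}$ minimize $\one^TF$ among the points of $S(F(x_l))$ within distance $\delta$ of $x_l$. If $\one^TF$ decreased strictly forever, we would have $\|x_j-x_l\|>\delta$ for all $j\geq l+2$, which is impossible in a compact set. So this exact local search stops at a locally Pareto optimal point. In the situation of Part~2, it reaches $\cP$ from every feasible start. We do not claim this for first-order methods, which may stop at saddle points.
\end{remark}

One motivation for descent methods is that weighted sums can miss parts of the Pareto set. Within a linear family, however, weighted sums remain exact for at least one objective more.

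\begin{corollary}\label{cor:weighted}
Assume (A1) and $m+m_G+m_H\leq\tau+1$. Then every $x\in\cP$ minimizes $\lambda^TF$ on $\cN$ for some $\lambda\geq0$ with $\one^T\lambda=1$.
\end{corollary}
\begin{proof}
We use the level set argument of \cite{Joo80}. Let $2\leq j\leq m$ and let $f_1,\dots,f_j\in\cF$ be such that $f\leq0$ has no solution in $\cN$. For $t\in[0,1]$, the set
\begin{equation*}
A_t:=\cN\cap\{(1-t)f_1+tf_2\leq0,\ f_3\leq0,\dots,f_j\leq0\}
\end{equation*}
is connected and lies in the disjoint union $A_0\cup A_1$. If all $A_t$ were nonempty, then the parameters for which $A_t$ meets $A_0$ and those for which it meets $A_1$ would split $[0,1]$ into two nonempty closed sets. So some $A_t$ is empty. Starting from $f_i=F_i-F_i(x)+\epsilon$ and repeating this, we find a convex combination of the $f_i$ that is positive on $\cN$. The claim follows as $\epsilon\to0$.
\end{proof}

Thus if $1\leq\tau<\infty$, $m=\tau+1$ and $\cN=X$, then the weighted sums have no traps and their minimizers cover $\cP$, while the MOP itself has a trap for an open set of objectives.

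\subsection{Computing the threshold}
The definition of $\tau$ involves several functions at once. We will now replace it by conditions on a single function. Let $\rH^j$ denote reduced \v Cech cohomology with coefficients in $\mathbb{Z}/2$. On compact metric spaces it has a Mayer--Vietoris sequence for closed subsets and turns decreasing intersections into direct limits. By the Vietoris--Begle theorem, a continuous surjection whose fibers satisfy $\rH^j=0$ for $j<k$ induces isomorphisms in degrees $j<k$. These facts can be found in \cite[Chapter~6]{Spa66}.

\begin{definition}
Let $\cC$ be a convex cone of continuous functions on $X$ that contains all constants. We set
\begin{equation*}
\kappa(X,\cC):=\inf\{j\geq0:\rH^j(X\cap\{f\leq0\})\neq0\text{ for some }f\in\cC\},
\end{equation*}
where only nonempty sublevel sets are considered and $\inf\emptyset=\infty$.
\end{definition}

The key observation is that a constraint costs at most one degree.

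\begin{lemma}\label{lem:degree}
For every $g\in\cC$ we have $\kappa(X\cap\{g\leq0\},\cC)\geq\kappa(X,\cC)-1$.
\end{lemma}
\begin{proof}
Let $\kappa:=\kappa(X,\cC)$ and $f\in\cC$, and assume that $A:=X\cap\{f\leq0\}$ and $B:=X\cap\{g\leq0\}$ intersect. Consider the compact set
\begin{equation*}
W:=\{(x,t)\in X\times[0,1]:(1-t)f(x)+tg(x)\leq0\}.
\end{equation*}
Its projection to $X$ has image $A\cup B$, and the fibers are intervals. The fibers of its projection to $[0,1]$ are sublevel sets of functions in $\cC$, and they are nonempty because they contain $A\cap B$. Applying the Vietoris--Begle theorem twice gives $\rH^j(A\cup B)=0$ for $j<\kappa$. The exact sequence
\begin{equation*}
\rH^j(A)\oplus\rH^j(B)\longrightarrow\rH^j(A\cap B)\longrightarrow\rH^{j+1}(A\cup B)
\end{equation*}
now shows that $\rH^j(A\cap B)=0$ for $j<\kappa-1$.
\end{proof}

This yields a sufficient condition that also applies to a single problem with merely continuous data. For convex problems it always holds.

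\begin{theorem}\label{thm:sufficient}
\begin{enumerate}
\item Assume that every nonempty sublevel set in $X$ of every function $\lambda^TF+\mu^TG+\nu^TH$ with $\lambda\geq0$, $\mu\geq0$ and $\nu\in\R^{m_H}$ satisfies $\rH^j=0$ for $j<m+m_G+m_H$. Then all sets $S(y)$ are connected and \eqref{MOP} has no trap.
\item Under (A1) we have $\tau(X,\cF)\geq\kappa(X,\cF)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $1\leq k\leq\kappa(X,\cC)$ and $f_1,\dots,f_k\in\cC$. By Lemma~\ref{lem:degree}, the set $X\cap\{f_2,\dots,f_k\leq0\}$ has $\kappa\geq1$, so its intersection with $\{f_1\leq0\}$ is connected. For $\cC=\cF$ this is Part~2. For Part~1, let $\cC$ consist of the given functions plus constants. When $S(y)$ is approximated as in \eqref{eq:penalty}, all $m+m_G+m_H$ functions involved lie in $\cC$.
\end{proof}

For the converse we need the linear independence constraint qualification. It is imposed on $X$ only, and not on $G$ and $H$.
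\begin{itemize}
\item[] \textbf{(A2):} $X=\{x\in\cM:g(x)\leq0\}$, where $\cM$ is a smooth $d$-dimensional submanifold of $\R^n$ and $g$ is smooth. At each $x\in X$, the differentials of the active components of $g$ are linearly independent on $T_x\cM$.
\end{itemize}
A \emph{KKT point} of a smooth function $f$ is a point $x\in X$ that is critical for $\mathcal{L}:=f+\mu^Tg$ on $\cM$, where $\mu\geq0$ vanishes on the inactive components. It is \emph{nondegenerate} if the multipliers of the active components are positive and the Hessian of $\mathcal{L}|_\cM$ is nondegenerate on
\begin{equation*}
T^0_x:=\{v\in T_x\cM:Dg_i(x)v=0\text{ for all active }i\}.
\end{equation*}
Its \emph{index} is the number of negative eigenvalues on $T^0_x$. Let $\iota(X,\cF)$ be the infimum of the indices of all nondegenerate KKT points of functions $f\in\cF$ that are not global minimizers of $f$ on $X$.

We use Sard's theorem and Morse theory for constrained problems \cite{JJT00} in the following form. Under (A1) and (A2), for almost all $f\in\cF$, all KKT points are nondegenerate and $X\cap\{f\leq0\}$ is homotopy equivalent to a finite CW complex with one $j$-cell for each KKT point of index $j$ that it contains.

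\begin{theorem}\label{thm:index}
Assume (A1) and (A2). Then
\begin{equation*}
\tau(X,\cF)=\kappa(X,\cF)=\iota(X,\cF),
\end{equation*}
and $X$ is $(k-1)$-connected for every integer $k$ with $1\leq k\leq\tau$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:sufficient} we have $\tau\geq\kappa$.

Next we show $\kappa\geq\iota$, for which we may assume $\iota\geq1$. By Lemma~\ref{lem:generic}, almost every $f\in\cF$ has a unique global minimizer. So for almost every $f$, the set $X\cap\{f\leq0\}$ is empty or homotopy equivalent to a point with cells of dimension at least $\iota$ attached. Taking $f$ negative on $X$ shows that $X$ is $(k-1)$-connected for $k\leq\iota$. For an arbitrary $f\in\cF$, choose such generic functions $f^l$ with $|f^l-f+2^{-l}|<2^{-l-2}$ on $X$. Then $f^l\leq f^{l+1}\leq f$ on $X$, and $X\cap\{f\leq0\}$ is the decreasing intersection of the sets $X\cap\{f^l\leq0\}$. If it is nonempty, it therefore satisfies $\rH^j=0$ for $j<\iota$.

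It remains to show $\iota\geq\tau$. Let $\bar x$ be a nondegenerate KKT point of $f\in\cF$ with index $j$, and let $z\in X$ satisfy $f(z)<f(\bar x)$. Choose affine functions $h_1,\dots,h_j$ that vanish at $\bar x$ and whose differentials have the positive eigenspace of the Hessian as their common kernel in $T^0_{\bar x}$. Put $h_0:=-h_1-\dots-h_j$ and fix $c>0$ so small that $z$ lies in
\begin{equation*}
A:=\{x\in X:f(x)+ch_i(x)\leq f(\bar x)\text{ for }0\leq i\leq j\}.
\end{equation*}
We claim that $\bar x$ is isolated in $A$. Otherwise there are $x_l\in A$ which, in a chart of $\cM$, have the form $x_l=\bar x+t_lv_l$ with $t_l\downarrow0$ and $v_l\to v\neq0$. They satisfy
\begin{equation*}
\mathcal{L}(x_l)-\mathcal{L}(\bar x)\leq\mu^Tg(x_l)-c\max_ih_i(x_l)\leq0.
\end{equation*}
The left-hand side is $O(t_l^2)$. All terms in the middle are nonpositive, so each of them is $O(t_l^2)$ as well. It follows that $v\in T^0_{\bar x}$ and $Dh_i(\bar x)v=0$ for all $i$. Hence the Hessian of $\mathcal{L}$ is positive on $v$, which contradicts $\mathcal{L}(x_l)\leq\mathcal{L}(\bar x)$. So $A$ is disconnected. It is defined by $j+1$ inequalities, and thus $\tau\leq j$.
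\end{proof}

In particular, the topology of the feasible set alone produces traps for objectives as simple as those in \cite{GPD17}.

\begin{corollary}
Let $X$ be compact and semialgebraic and satisfy (A2). If $X$ is not $(m-1)$-connected, then there is a nonempty open set of $(a_1,\dots,a_m)\in(\R^n)^m$ for which the objectives $\|x-a_i\|^2$ have a trap on $X$.
\end{corollary}
\begin{proof}
For the space of affine functions we have $\tau<m$, so there is an affine $F$ with a trap. By Lemma~\ref{lem:trap}, a trap persists if we add $\epsilon\|x\|^2$ to each component and perturb the linear parts slightly. Up to a positive factor and a constant, the resulting functions are squared distances.
\end{proof}

\begin{remark}\label{rem:singular}
Assumption (A2) cannot be omitted. For $k\geq2$, let $X$ be the union of the unit sphere in $\R^{2k}$ and the unit balls of $\R^k\times\{0\}$ and $\{0\}\times\R^k$, and let $\cF$ be the affine functions. The balls meet only at the origin, so $\rH^1(X)\neq0$ and $\kappa\leq1$. Now let $P$ be defined by $k$ affine inequalities. It meets the sphere in a connected set, because the sphere has $\iota=2k-1$. If it meets one of the balls, then the intersection is convex and reaches the sphere, because a nonempty polyhedron in $\R^k$ with $k$ inequalities is unbounded. Thus $\tau\geq k$.
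\end{remark}

\subsection{General objectives}
Above the threshold some problems of a class have traps, but others may not. We now allow all $F\in C^2(X,\R^m)$, with the $C^2$ topology, and take $\cN=X$. Under (A2), let $L(x)$ be the cone of all $v\in T_x\cM$ with $Dg_i(x)v\leq0$ for the active $i$. As in \cite{GPD17}, a point $x$ is \emph{Pareto critical} if no $v\in L(x)$ satisfies $DF(x)v<0$. Locally Pareto optimal points are Pareto critical.

If there are more objectives than dimensions, then a generic problem avoids traps only if its Pareto set carries all of the cohomology of $X$.

\begin{theorem}\label{thm:many}
Let $X$ be compact, assume (A2) and let $m>d$. Let $\cE$ be the interior of the set of all $F\in C^2(X,\R^m)$ without a trap. For every $F\in\cE$,
\begin{enumerate}
\item every Pareto critical point $x$ satisfies $S(F(x))=\{x\}$ and hence lies in $\cP$,
\item the inclusion $\cP\subseteq X$ induces an isomorphism in \v Cech cohomology,
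\item $\cP=X$ if $X$ is a manifold without boundary.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Part 1:} Let $x$ be Pareto critical and assume $F(z)\leq F(x)$ for some $z\neq x$. After lowering $F$ slightly near $z$, we have $F(z)<F(x)$ and still $F\in\cE$. Let $J:=DF(x)|_{T_x\cM}$. Separating the convex cone $JL(x)$ from the open negative orthant gives $\lambda\geq0$ with $\one^T\lambda=1$ and $\lambda^TJv\geq0$ on $L(x)$. Choose $\tilde\lambda>0$ close to $\lambda$ with $\one^T\tilde\lambda=1$ and put
\begin{equation*}
\tilde J:=J+\one(\lambda-\tilde\lambda)^TJ+K,
\end{equation*}
where $K$ is a small linear map from $T_x\cM$ to $\tilde\lambda^\perp$. Since $\dim\tilde\lambda^\perp=m-1\geq d$, we can choose $K$ such that $\tilde J$ is injective. We have $\tilde\lambda^T\tilde J=\lambda^TJ$. So if $v\in L(x)$ and $\tilde Jv\leq0$, then $\tilde Jv=0$ and hence $v=0$. Adding a small linear map to $F$ turns $J$ into $\tilde J$ and makes $x$ a strict spurious optimum. By Lemma~\ref{lem:stable}, this contradicts $F\in\cE$.

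\textbf{Parts 2 and 3:} By Part~1, $\cP$ is the set of Pareto critical points. By (A2), near each other point there is a smooth vector field on $\cM$ along which all objectives and all active components of $g$ decrease strictly. In particular, $\cP$ is closed. Summing countably many such fields with small cutoff functions gives a smooth field that vanishes on $\cP$ and has these properties on $X\setminus\cP$. Its flow $\phi_t$ maps $X$ injectively into $X$ for $t\geq0$. We claim that
\begin{equation}\label{eq:attractor}
\bigcap_{t\geq0}\phi_t(X)=\cP.
\end{equation}
Points of $\cP$ are fixed. If $x\notin\cP$ belonged to the left-hand side, then its backward orbit would stay in $X$ and have an accumulation point $x'$. By monotonicity, $F$ is constant along the forward orbit of $x'$, so $x'\in\cP$. But $F(x)<F(x')$, which is a contradiction.

The map $\phi_t$ is homotopic to the identity and a homeomorphism onto its image. So each inclusion $\phi_t(X)\subseteq X$ induces an isomorphism, and Part~2 follows from \eqref{eq:attractor}. If $X$ has no boundary, then $\phi_t(X)=X$, which gives Part~3.
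\end{proof}

For problems with only equality constraints, this leads to a complete answer.

\begin{theorem}\label{thm:window}
Let $\cM\subseteq\R^n$ be a compact connected smooth manifold without boundary of dimension $d\geq1$.
\begin{enumerate}
\item If $m>d$ and $\cM$ has no smooth embedding into $\R^{m-1}$, then the objectives with a trap form an open and dense subset of $C^2(\cM,\R^m)$.
\item In all other cases, there is a nonempty open subset of $C^2(\cM,\R^m)$ on which every locally Pareto optimal point is globally Pareto optimal. In particular, these objectives have no trap.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Part 1:} Openness follows from Lemma~\ref{lem:trap}. If density fails, then there is some $F\in\cE$. Consider $E:=(F_1-F_m,\dots,F_{m-1}-F_m)$. By Theorem~\ref{thm:many}, distinct points have incomparable values under $F$, so $E$ is injective. Assume that $DE(x)v=0$ with $v\neq0$. After changing the sign of $v$ we have $DF(x)v\leq0$, and after a small perturbation within $\cE$ we have $DF(x)v<0$. This contradicts $\cP=\cM$. So $E$ is a $C^2$ embedding into $\R^{m-1}$, and every smooth map close to it is a smooth embedding.

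\textbf{Part 2:} There are two cases.

\emph{Case 1:} $\cM$ embeds into $\R^{m-1}$. Let $F^0$ be an embedding into $\one^\perp\subseteq\R^m$. By compactness, there is some $c>0$ with
\begin{equation*}
\max_i\,(F^0_i(z)-F^0_i(x))\geq c\|z-x\|\quad\forall x,z\in\cM.
\end{equation*}
For $F$ close to $F^0$ this holds with $c/2$, so every point is globally Pareto optimal.

\emph{Case 2:} $m\leq d$. Let $f$ be a Morse function on $\cM$ with only one local minimizer $q_0$ (cf.~\cite{KR90}). Around the critical points $q$, choose disjoint closed coordinate balls $B_q$ on which $f=f(q)+\sum_j\pm u_j^2$, where the sign of $u_d^2$ is negative for $q\neq q_0$. Let $B_q'$ be the concentric open ball of half the radius. For $i<m$, choose smooth functions $\ell_i$ that equal $u_i$ on every $B_q$, and put $\ell_m:=0$. Let $F_i^0:=f+\epsilon\ell_i$. If $\epsilon>0$ is small and $F$ is close enough to $F^0$, depending on $\epsilon$, then the following holds.
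\begin{itemize}
\item Outside the balls $B'_q$, the vector $-\nabla f$ is a descent direction for all $F_i$.
\item Let $q\neq q_0$. At each point of $B'_q$, the $m-1$ equations $D(F_i-F_m)v=0$ have a solution $v$ close to the $d$-th coordinate vector. Along the coordinate line with direction $v$, all $F_i$ have the same first derivative and a negative second derivative. So they all decrease strictly along $v$ or along $-v$.
\item On $B_{q_0}$ all $F_i$ are strictly convex functions of $u$. Their values outside $B_{q_0}$ exceed their values on $B'_{q_0}$, because the minimum of $f$ outside the interior of $B_{q_0}$ is attained on $\partial B_{q_0}$.
\end{itemize}
By the first two properties, a locally Pareto optimal point lies in $B'_{q_0}$. By the third, it is globally Pareto optimal.
\end{proof}

For example, traps are generic on the sphere $S^d$ iff $m=d+1$. The rotation group $SO(3)$ embeds into $\R^5$ but not into $\R^4$ \cite{Wal65,Han38}. So on $SO(3)$ they are generic for four or five objectives and for no other number.

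\section{Examples}
\label{sec:examples}
In this section we compute the threshold for four classes. A nondegenerate KKT point that is not optimal persists, with its index, under small perturbations. To determine $\iota$, it therefore suffices to consider a dense set of functions. In the last three examples, $\cF$ is the space of real affine functions of the matrix $Y$. We put $\beta:=1$ for real and $\beta:=2$ for complex matrices.

\begin{example}[Spherical obstacles]
Let $n\geq2$. From a closed ball in $\R^n$, remove finitely many open balls, at least one, whose closures are disjoint and lie in its interior. Let $\cF$ be spanned by the affine functions and $\|x\|^2$. Then
\begin{equation*}
\tau=n-1.
\end{equation*}
Indeed, at a nondegenerate KKT point the Hessian of $\mathcal{L}$ is $cI$ with $c\neq0$. If $c>0$, then the point minimizes $\mathcal{L}$ on $\R^n$ and is optimal. If $c<0$, then its index is at least $n-1$. The maximizer of a nonzero linear function on an obstacle is a KKT point of index $n-1$.

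The numerical example of \cite{GPD17}, restricted to a large disc, has $n=m=2$ and lies just above the threshold. In $\R^3$, two squared distances never have a trap, whatever the number of spherical obstacles.
\end{example}

\begin{example}[Stiefel manifolds]
Let $X=\{Y\in\R^{N\times r}:Y^TY=I\}$ with $1\leq r<N$. Then
\begin{equation*}
\tau=N-r.
\end{equation*}
To see this, let $f(Y)=-\tr(A^TY)$, where we may take $A$ diagonal with entries $\sigma_1>\dots>\sigma_r>0$. The critical points satisfy $A=YD$ with $D$ symmetric, so $D=\operatorname{diag}(s_i)$ with $s_i=\pm\sigma_i$. Tangent vectors have the form $YW+Y_\perp K$, where $W$ is skew-symmetric and the columns of $Y_\perp$ complete those of $Y$ to an orthonormal basis. If $K_i$ is the $i$-th column of $K$, then the Hessian is
\begin{equation*}
\sum_{i<j}(s_i+s_j)W_{ij}^2+\sum_is_i\|K_i\|^2.
\end{equation*}
The index is thus the sum of $N-i$ over all $i$ with $s_i<0$. It vanishes only at the minimizer, and its smallest positive value is $N-r$.
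\end{example}

\begin{example}[Isospectral manifolds]
Let $X$ consist of all real symmetric or complex Hermitian matrices with given eigenvalues that are not all equal. Then
\begin{equation*}
\tau=\beta.
\end{equation*}
Let $f(Y)=\tr(AY)$ with $A=\operatorname{diag}(a_i)$ and distinct $a_i$. The critical points are the diagonal matrices $Y=\operatorname{diag}(y_i)$ in $X$. For skew-adjoint $W$, the second derivative of $f$ along $e^{tW}Ye^{-tW}$ is
\begin{equation*}
-2\sum_{i<j}(a_i-a_j)(y_i-y_j)|W_{ij}|^2.
\end{equation*}
So the index is $\beta$ times the number of pairs $i<j$ with $(a_i-a_j)(y_i-y_j)>0$. This number is zero only at the minimizer, and the value one occurs.

Principal component analysis is the case of real projection matrices. It has no traps for one covariance matrix, but it has traps for an open set of pairs. For the kinematic landscapes of quantum control, which are free of traps for one observable \cite{RHR04}, there are still no traps for two observables, but there are for three.
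\end{example}

The last example does not satisfy (A2) in general.

\begin{example}[Low-rank semidefinite programs]
Let $X=X_{r,N}$ be the set of positive semidefinite $N\times N$ matrices with trace one and rank at most $r$, where $1\leq r<N$. Then
\begin{equation*}
\tau=k_r:=r-1+\beta\,\frac{r(r+1)}{2}.
\end{equation*}
For the lower bound we use Theorem~\ref{thm:sufficient}. After a change of basis, a nonempty sublevel set is given by $\tr(AY)\leq0$ with $A=\operatorname{diag}(a_i)$. Let $P_t$ multiply the coordinates with $a_i>0$ by $t\in[0,1]$. Then $Y\mapsto P_tYP_t/\tr(P_tYP_t)$ is a deformation retraction of the sublevel set onto a copy of $X_{r,N'}$ for some $N'\geq1$. Let $C$ be the convex set $X_{N',N'}$. For $s>r$, the matrices of rank $s$ in $C$ form a bundle over a Grassmannian whose fibers are open cells of dimension $s-1+\beta s(s-1)/2>k_r$. By the Thom isomorphism, the compactly supported cohomology of these strata, and hence of $C\setminus X_{r,N'}$, vanishes in degrees up to $k_r$. Since $C$ is contractible, we get $\rH^j(X_{r,N'})=0$ for $j<k_r$.

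For the upper bound, let $f$ be the sum of the last $N-r-1$ diagonal entries. Then $X\cap\{f\leq0\}$ is the boundary of a convex body of dimension $k_r+1$, and $k_r$ suitable affine equalities cut out two points of it. Lemma~\ref{lem:penalty} gives $\tau\leq k_r$.

The map $V\mapsto VV^*$ from the $N\times r$ matrices of unit Frobenius norm onto $X$ is open. So local optimality in $X$ is the same as local optimality in the Burer--Monteiro factorization. For real matrices, one objective and $p$ equalities including the trace, the condition of Theorem~\ref{thm:threshold} reads $p<r(r+1)/2+r$. Waldspurger and Waters \cite{WW20} found this bound for second-order critical points under regularity assumptions on the constraints. For traps and local optima of trace-normalized problems, we obtain it without such assumptions and for any number of objectives and inequalities.
\end{example}

\section{Conclusion and future work}
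\label{sec:conclusion}
\subsection{Conclusion}
In a class of problems satisfying (A1), objectives, inequalities and equalities contribute equally to the appearance of traps, and a single threshold decides whether traps occur. If the common constraints satisfy (A2), then the threshold is a topological invariant of the scalar problems of the class. This explains the dominated arc in the example of \cite{GPD17} and identifies nonconvex classes in which local Pareto optimality generically implies global Pareto optimality. For general $C^2$ objectives on a closed connected manifold, traps are generic exactly when the number of objectives exceeds the dimension but not the embedding dimension.

\subsection{Future work}
The following questions remain open.
\begin{itemize}
\item Our results concern the landscape and give no iteration bounds. It would be interesting to know when they can be turned into polynomial bounds for computing a globally Pareto optimal point with a descent method.
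\item By Remark~\ref{rem:singular}, cohomology only gives a lower bound for $\tau$ on singular sets. We do not know an exact formula in terms of scalar problems in this case.
\item Theorem~\ref{thm:many} gives necessary conditions for avoiding traps under inequality constraints. A characterization as in Theorem~\ref{thm:window} is missing for manifolds with boundary.
\end{itemize}

\begin{thebibliography}{CDRS25}
\setlength{\itemsep}{0pt}

\bibitem[ABOT26]{ABOT26}
A.~Auger, D.~Brockhoff, L.~Oprav\v{s}, and T.~Tu\v{s}ar.
Pareto set characterization in constrained multiobjective optimization and the COBI problem generator.
arXiv:2604.09131, 2026.

\bibitem[Agr90]{Agr90}
A.~A. Agrachev.
Topology of quadratic maps and Hessians of smooth maps.
{\em Journal of Soviet Mathematics}, 49:990--1013, 1990.

\bibitem[Ati82]{Ati82}
M.~F. Atiyah.
Convexity and commuting Hamiltonians.
{\em Bulletin of the London Mathematical Society}, 14:1--15, 1982.

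\bibitem[Ban71]{Ban71}
T.~F. Banchoff.
The two-piece property and tight $n$-manifolds-with-boundary in $E^n$.
{\em Transactions of the American Mathematical Society}, 161:259--267, 1971.

\bibitem[Bar01]{Bar01}
A.~Barvinok.
A remark on the rank of positive semidefinite matrices subject to affine constraints.
{\em Discrete \& Computational Geometry}, 25:23--31, 2001.

\bibitem[BCR98]{BCR98}
J.~Bochnak, M.~Coste, and M.-F. Roy.
{\em Real Algebraic Geometry}. Springer, 1998.

\bibitem[BFO12]{BFO12}
G.~C. Bento, O.~P. Ferreira, and P.~R. Oliveira.
Unconstrained steepest descent method for multicriteria optimization on Riemannian manifolds.
{\em Journal of Optimization Theory and Applications}, 154:88--107, 2012.

\bibitem[BM05]{BM05}
S.~Burer and R.~D.~C. Monteiro.
Local minima and convergence in low-rank semidefinite programming.
{\em Mathematical Programming}, 103:427--444, 2005.

\bibitem[BVB20]{BVB20}
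N.~Boumal, V.~Voroninski, and A.~S. Bandeira.
Deterministic guarantees for Burer--Monteiro factorizations of smooth semidefinite programs.
{\em Communications on Pure and Applied Mathematics}, 73:581--608, 2020.

\bibitem[CDRS25]{CDRS25}
V.~Chandrasekaran, T.~Duff, J.~I. Rodriguez, and K.~Shu.
Lagrangian dual sections: A topological perspective on hidden convexity.
Preprint, 2025.

\bibitem[Cos00]{Cos00}
M.~Coste.
{\em An Introduction to O-minimal Geometry}.
Istituti Editoriali e Poligrafici Internazionali, Pisa, 2000.

\bibitem[CR85]{CR85}
T.~E. Cecil and P.~J. Ryan.
{\em Tight and Taut Immersions of Manifolds}. Pitman, 1985.

\bibitem[DD26]{DD26}
T.~De~Weer and E.~Deckers.
Mapping locally nondominated curves in multiobjective topology optimization of compliance and volume.
arXiv:2609.07149, 2026.

\bibitem[For51]{For51}
M.~K. Fort, Jr.
Points of continuity of semi-continuous functions.
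{\em Publicationes Mathematicae Debrecen}, 2:100--102, 1951.

\bibitem[FS00]{FS00}
J.~Fliege and B.~F. Svaiter.
Steepest descent methods for multicriteria optimization.
{\em Mathematical Methods of Operations Research}, 51:479--494, 2000.

\bibitem[FV16]{FV16}
J.~Fliege and A.~I.~F. Vaz.
A method for constrained multiobjective optimization based on SQP techniques.
{\em SIAM Journal on Optimization}, 26:2091--2119, 2016.

\bibitem[GPD17]{GPD17}
B.~Gebken, S.~Peitz, and M.~Dellnitz.
A descent method for equality and inequality constrained multiobjective optimization problems.
arXiv:1712.03005, 2017.

\bibitem[Han38]{Han38}
W.~Hantzsche.
Einlagerung von Mannigfaltigkeiten in euklidische R\"aume.
{\em Mathematische Zeitschrift}, 43:38--58, 1938.

\bibitem[JJT00]{JJT00}
H.~Th. Jongen, P.~Jonker, and F.~Twilt.
{\em Nonlinear Optimization in Finite Dimensions}. Kluwer, 2000.

\bibitem[Jo\'o80]{Joo80}
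I.~Jo\'o.
A simple proof for von Neumann's minimax theorem.
{\em Acta Scientiarum Mathematicarum (Szeged)}, 42:91--94, 1980.

\bibitem[KR90]{KR90}
D.~E. Koditschek and E.~Rimon.
Robot navigation functions on manifolds with boundary.
{\em Advances in Applied Mathematics}, 11:412--442, 1990.

\bibitem[Nac78]{Nac78}
P.~H. Naccache.
Connectedness of the set of nondominated outcomes in multicriteria optimization.
{\em Journal of Optimization Theory and Applications}, 25:459--467, 1978.

\bibitem[RHR04]{RHR04}
H.~A. Rabitz, M.~M. Hsieh, and C.~M. Rosenthal.
Quantum optimally controlled transition landscapes.
{\em Science}, 303:1998--2001, 2004.

\bibitem[RSW23]{RSW23}
A.~Ramachandran, K.~Shu, and A.~L. Wang.
Hidden convexity, optimization, and algorithms on rotation matrices.
arXiv:2304.08596, 2023.

\bibitem[Sma73]{Sma73}
S.~Smale.
Global analysis and economics I: Pareto optimum and a generalization of Morse theory.
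In {\em Dynamical Systems}, pages 531--544. Academic Press, 1973.

\bibitem[Spa66]{Spa66}
E.~H. Spanier.
{\em Algebraic Topology}. McGraw-Hill, 1966.

\bibitem[VBB19]{VBB19}
L.~Venturi, A.~S. Bandeira, and J.~Bruna.
Spurious valleys in one-hidden-layer neural network optimization landscapes.
{\em Journal of Machine Learning Research}, 20(133):1--34, 2019.

\bibitem[Wal65]{Wal65}
C.~T.~C. Wall.
All 3-manifolds imbed in 5-space.
{\em Bulletin of the American Mathematical Society}, 71:564--567, 1965.

\bibitem[WW20]{WW20}
I.~Waldspurger and A.~Waters.
Rank optimality for the Burer--Monteiro factorization.
{\em SIAM Journal on Optimization}, 30:2577--2602, 2020.

\end{thebibliography}

\end{document}
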